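\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bi}{\Delta^{\mathrm{bi}}}
\newcommand{\uni}{\Delta^{\mathrm{uni}}}

\title{MAP De-anonymization of Networks with Communities:\\ When Node Tests Meet H\"older's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An anonymized network can be re-identified by matching it to a correlated auxiliary network. For networks with communities, the main theorem of Fu, Fu, Hu, Xu and Wang gives a condition under which the Maximum A Posteriori (MAP) estimate is the correct mapping. Proofs of such results usually work with a long sum of dependent edge indicators.

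We give a short, self-contained proof that looks at one node at a time. At a single node the indicators are independent once one of them is deleted, and H\"older's inequality combines the nodes. The argument covers the bilateral and unilateral cases together. It needs only that the edge probabilities tend to zero and that every node has expected degree at least $(1+\epsilon)\log n$ in the intersection of the two networks. It also determines the constant left unspecified in the original condition: the theorem holds with the constant $1/2$ and fails with every smaller one.
\end{abstract}

\section{Introduction}

Removing names from a social network does not protect its users if an adversary holds a second, correlated network on the same people \cite{NS}. In the model of Pedarsani and Grossglauser \cite{PG}, both networks are sampled from one underlying graph, and the adversary looks for the hidden mapping between their nodes. Fu et al.\ \cite{Fu} take the underlying graph from a stochastic block model and express the MAP estimate as the minimizer of a weighted count of edge disagreements. Their main theorem \cite[Theorem 4.1]{Fu} says that this minimizer is correct with probability $1-o(1)$ when the communities are known in both networks. Their Theorem 6.1 says the same when the communities are known in only one.

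A direct proof has three difficulties. The terms of the cost of a wrong mapping are dependent along the cycles that it induces on node pairs. The weights are unbounded and differ between communities. Finally, for mappings far from the correct one, a plain union bound loses a factor of two in the threshold \cite{CK16,CK17}. This leads to our question: \textbf{can the MAP estimate be validated without ever estimating the cost of a mapping?} It can, and the answer has two aspects.

\textbf{Methodological aspect:} We call a mapping plausible if it preserves enough edges at every node. The correct mapping is plausible. A wrongly mapped node passes its test with probability at most $n^{-8}$, and each node pair affects at most four tests. Hence a mapping with $k$ wrong nodes is plausible with probability at most $n^{-2k}$, and there are at most $n^k$ such mappings. The test therefore identifies the correct mapping, and the MAP estimate, being optimal, does so too.

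\textbf{Analytical aspect:} The argument yields Theorem~\ref{thm:main}, whose hypothesis is weaker than that of \cite{Fu}. Both of their recovery theorems follow in Corollary~\ref{cor:source}. Their hypothesis contains an $\Omega(\cdot)$, which cannot be read as allowing an arbitrarily small constant: we show that the statement is false for every constant below $1/2$. We prove it for all the remaining constants.

Section~\ref{sec:related} compares the argument with earlier ones and Section~\ref{sec:model} fixes the model. Section~\ref{sec:proof} contains the whole proof, and Section~\ref{sec:conclusion} concludes. The appendices give the counterexample for small constants and an extension; the proof uses neither.

\section{Related Works}\label{sec:related}

One line of work compares the cost of each wrong mapping with that of the correct one. For Erd\H{o}s--R\'enyi graphs it began with \cite{PG}. Cullina and Kiyavash \cite{CK16} handled the dependence by computing a generating function for each cycle of node pairs. They removed the remaining factor of two, for sparse graphs, by a further conditioning \cite{CK17}. Wu, Xu and Yu \cite{WXY} found the threshold for dense graphs as well, using moment generating functions of cycles and separate arguments for near and far mappings. For two communities, Onaran, Garg and Erkip \cite{OGE} split the dependent terms into three independent classes, and R\'acz and Sridhar \cite{RS21} later found the threshold in the balanced case. From \cite{OGE} we take the idea of using the optimality of the MAP estimate to pass to an unweighted criterion.

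The proof in \cite[Appendix A]{Fu} belongs to this line. It replaces the dependent sum by an independent one without proving the comparison. It also applies a Chernoff bound for weights at most $1$ to weights that tend to infinity, which is why no restriction on the constant appears there. We use none of its lemmas.

A second line asks for a mapping under which the common subgraph has large minimum degree. This is the $k$-core estimator of Cullina, Kiyavash, Mittal and Poor \cite{CKMP}, carried over to block models in \cite{GRS}. Our test is a version of it with node-dependent thresholds. The closest result to ours is that of R\'acz and Sridhar \cite[Theorem III.5]{RS23}. They prove exact recovery under the degree condition of Theorem~\ref{thm:main} when the sampling probabilities are equal and all edge probabilities are at most $n^{-1/2-\Omega(1)}$. This does not cover the range of \cite{Fu}, and they ask whether the sparsity restriction can be relaxed. Vassaux \cite{V} develops a related approach for partial and almost exact recovery.

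The analyses in \cite{CKMP,GRS,RS23} add up the degrees of the wrongly mapped nodes, and so again face a dependent sum. Our simplification is to keep the conditions at different nodes separate and combine them by Finner's form of H\"older's inequality \cite{Finner}, in the manner of the read-$k$ bounds of \cite{GLSS}. No cycle decomposition, coloring of dependent terms, or distinction between near and far mappings is then needed. Counting common neighbors of a wrong pair is familiar from seeded matching \cite{YG}, and Finner's inequality is used for a different purpose in geometric graph matching \cite{HJLL}. We do not know of an earlier proof that combines the two as we do.

\section{Models and Definitions}\label{sec:model}

\subsection{Network Models}

Let $V=\{1,\dots,n\}$, and let $c$ assign a community to each node. There is no restriction on the number or sizes of the communities. Each unordered pair $e=\{u,v\}$ of distinct nodes is an edge of the underlying network $G$ independently with probability $p_e=p_{c(u)c(v)}\in(0,1)$. Put $\alpha=\min_{ab}p_{ab}$ and $\beta=\max_{ab}p_{ab}$.

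The published network $G_1$ and the auxiliary network $G_2$ keep each edge of $G$ independently, with probabilities $s_1,s_2\in(0,1)$. The nodes of $G_2$ are then relabeled by a permutation $\pi_0$, the correct mapping. Write $A$ and $B$ for the edge indicators of $G_1$ and $G_2$, and $\pi(e)=\{\pi(u),\pi(v)\}$. The variables $Z_e=(A_e,B_{\pi_0(e)})$ are independent, with laws
\begin{align*}
q_e(1,1)&=p_es_1s_2, & q_e(1,0)&=p_es_1(1-s_2),\\
q_e(0,1)&=p_e(1-s_1)s_2, & q_e(0,0)&=1-p_e(s_1+s_2-s_1s_2).
\end{align*}
We write $\Pr_\pi$ for the law of $(A,B)$ when $\pi_0=\pi$. The expected number of edges at $v$ that survive in both networks is
\[
d_v=s_1s_2\sum_{u\ne v}p_{\{u,v\}}.
\]
All parameters may depend on $n$. Logarithms are natural, and a.a.s.\ means with probability $1-o(1)$.

\subsection{Social Network De-anonymization}

The two problems of \cite{Fu} use the weights
\[
w_e=\log\frac{1-p_e(s_1+s_2-s_1s_2)}{p_e(1-s_1)(1-s_2)}.
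\]

\begin{definition}[Bilateral case]
The communities are known in both networks. After relabeling $G_2$ we may assume that $\pi_0$ lies in $\Pi_c=\{\pi: c\circ\pi=c\}$. The estimate $\hat\pi$ minimizes, over $\Pi_c$,
\[
\bi_\pi=\sum_e w_e\,|A_e-B_{\pi(e)}|.
\]
\end{definition}

\begin{definition}[Unilateral case]
The communities are known only in $G_1$. The estimate $\hat\pi$ minimizes, over all permutations,
\[
\uni_\pi=\sum_e w_e\,(1-A_e)B_{\pi(e)}.
\]
\end{definition}

\section{Analytical Aspect of Bilateral and Unilateral De-anonymization}\label{sec:proof}

\subsection{MAP-based Cost Functions}

All we need about the costs is that they rank mappings by likelihood. This is known \cite{OGE,Fu}, and takes two identities to check. First, for $a,b\in\{0,1\}$,
\[
q_e(a,b)=q_e(a,0)\Big(\frac{s_2}{1-s_2}\Big)^{b}\exp\big(-w_e(1-a)b\big).
\]
Take the product over $e$. Since $\sum_eB_{\pi(e)}$ does not depend on $\pi$,
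\begin{equation}\label{eq:lik}
\Pr\nolimits_\pi(A,B)=f(A,B)\exp(-\uni_\pi)
\end{equation}
for a positive function $f$ that does not depend on $\pi$. Second, $|a-b|=2(1-a)b+a-b$, and $w_{\pi(e)}=w_e$ for $\pi\in\Pi_c$. Hence
\begin{equation}\label{eq:biuni}
\bi_\pi=2\uni_\pi+\sum_ew_e(A_e-B_e)\qquad(\pi\in\Pi_c).
\end{equation}

\subsection{Validity of the Cost Functions}

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$. Suppose that $\beta\to0$ and that $\min_v d_v\ge(1+\epsilon)\log n$ for all large $n$. Then, in both the bilateral and the unilateral case, $\pi_0$ is a.a.s.\ the unique minimizer of the cost function.
\end{theorem}

We use two standard tools. If $X$ is a sum of independent Bernoulli variables, then $1+x\le e^x$ gives
\begin{equation}\label{eq:chernoff}
\E z^X\le e^{(z-1)\E X}\qquad(z>0).
\end{equation}
The other is a case of Finner's inequality, whose proof we include.

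\begin{lemma}[\cite{Finner}]\label{lem:finner}
Let $f_1,\dots,f_k$ be nonnegative functions of finitely many independent, finite-valued random variables. If each variable is an argument of at most $r$ of the functions, then
\[
\E\prod_i f_i^{1/r}\le\prod_i(\E f_i)^{1/r}.
\]
\end{lemma}

\begin{proof}
Average over one variable with the others held fixed. At most $r$ factors involve it. By H\"older's inequality for $r$ factors, some possibly equal to $1$, the result is at most $\prod_i g_i^{1/r}$, where $g_i$ is the average of $f_i$ over that variable. The $g_i$ satisfy the same hypothesis. Repeat until no variable is left.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta\in(0,1)$ so small that $h=1-\delta+\delta\log\delta$ satisfies $h(1+\epsilon)>1$. Say that a permutation $\pi$ \emph{passes at $v$} if
\[
N_v(\pi):=\sum_{u\ne v}A_{\{v,u\}}B_{\{\pi(v),\pi(u)\}}\ \ge\ \delta d_v,
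\]
and call $\pi$ \emph{plausible} if it passes at every node. Let $\eta$ be the probability that $\pi_0$ fails to be the only plausible permutation. Let $\eta'$ be the probability that it fails to be the unique minimizer of $\uni$. Relabeling $G_2$ shows that neither number depends on $\pi_0$. In Steps 1--3 we take $\pi_0=\mathrm{id}$, so that $Z_e=(A_e,B_e)$, and show that $\eta\to0$.

\medskip
1. \textbf{The Correct Mapping:} $N_v(\mathrm{id})$ is a sum of independent Bernoulli variables and has mean $d_v$. By \eqref{eq:chernoff} with $z=\delta$ and Markov's inequality,
\[
\Pr\{N_v(\mathrm{id})<\delta d_v\}\le\delta^{-\delta d_v}e^{(\delta-1)d_v}=e^{-hd_v}\le n^{-h(1+\epsilon)}.
\]
A union bound over $v$ shows that $\mathrm{id}$ is a.a.s.\ plausible.

\medskip
2. \textbf{One Wrong Node:} Suppose $\pi(v)\ne v$, and delete the term $u=\pi(v)$ from $N_v(\pi)$. In the remaining sum $X$, the pairs read from $A$ all avoid $\pi(v)$, while the pairs read from $B$ all contain it. So no pair is read twice, and $X$ is a sum of independent Bernoulli variables with
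\[
\E X\le\sum_{u\ne v}(p_{\{u,v\}}s_1)(\beta s_2)=\beta d_v.
\]
Apply \eqref{eq:chernoff} with the constant $z=e^{9/\delta}$. Since $\beta\to0$ and $d_v\ge\log n$, for all large $n$, uniformly in $\pi$ and $v$,
\[
\Pr\{\pi\text{ passes at }v\}\le\Pr\{X\ge\delta d_v-1\}\le z\,e^{-9d_v+z\beta d_v}\le e^{-8d_v}\le n^{-8}.
\]

\medskip
3. \textbf{All Wrong Nodes:} The test at $v$ reads only pairs that contain $v$ or $\pi(v)$. Thus $Z_{\{i,j\}}$ affects only the tests at $i$, $j$, $\pi^{-1}(i)$ and $\pi^{-1}(j)$. If $\pi$ moves exactly $k$ nodes, apply Lemma~\ref{lem:finner} with $r=4$ to the indicators of passing at those nodes:
\[
\Pr\{\pi\text{ is plausible}\}\le(n^{-8})^{k/4}=n^{-2k}.
\]
At most $n^k$ permutations move exactly $k$ nodes. So some $\pi\ne\mathrm{id}$ is plausible with probability at most $\sum_{k\ge2}n^{-k}=o(1)$. Together with Step 1, this gives $\eta\to0$.

\medskip
4. \textbf{From the Test to the Costs:} For each fixed observation $(A,B)$,
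\[
\sum_{\substack{\pi\text{ is not the unique}\\ \text{minimizer of }\uni}}\Pr\nolimits_\pi(A,B)
\ \le\ 2\sum_{\substack{\pi\text{ is not the only}\\ \text{plausible permutation}}}\Pr\nolimits_\pi(A,B).
\]
Indeed, the right sum omits at most one permutation. If that permutation occurs on the left, then by \eqref{eq:lik} another one has at least the same likelihood, and this other one occurs on the right. Summing over $(A,B)$ gives $n!\,\eta'\le2\,n!\,\eta$, so $\eta'\to0$. This proves the unilateral case. The bilateral case follows from \eqref{eq:biuni}: if $\pi_0\in\Pi_c$ is the unique minimizer of $\uni$ over all permutations, it is the unique minimizer of $\bi$ over $\Pi_c$.
\end{proof}

We now deduce the theorems of \cite{Fu}, writing $C$ for the constant in their $\Omega(\cdot)$.

\begin{corollary}[Theorems 4.1 and 6.1 of \cite{Fu}]\label{cor:source}
Let $C\ge1/2$. Suppose that $\alpha,\beta\to0$, that $s_1,s_2$ are bounded away from $1$, that $\log\alpha/\log\beta\le\gamma$, and that
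\begin{equation}\label{eq:source}
\frac{\alpha(1-\beta)^2s_1^2s_2^2\log(1/\alpha)}{s_1+s_2}\ \ge\ C\,\frac{\gamma\log^2n}{n}+\omega\Big(\frac1n\Big).
\end{equation}
Then $\hat\pi=\pi_0$ a.a.s.\ in both cases. If $C>1/2$, then $s_1,s_2$ need not be bounded away from $1$.
\end{corollary}

\begin{proof}
As $\alpha\le\beta<1$, we have $\gamma\ge1$. The left side of \eqref{eq:source} is at most $\alpha\log(1/\alpha)$, which would be at most $(\log n)/n$ if $\alpha\le1/n$. Hence $\log(1/\alpha)\le\log n$ for large $n$, and \eqref{eq:source} gives
\[
n\alpha s_1s_2\ge C\Big(\frac1{s_1}+\frac1{s_2}\Big)\log n.
\]
Under either hypothesis, the coefficient of $\log n$ is at least a constant greater than $1$. Since $d_v\ge(n-1)\alpha s_1s_2$, Theorem~\ref{thm:main} applies.
\end{proof}

\textbf{Remark:} (i) \emph{Sharpness.} Corollary~\ref{cor:source} is false for every $C<1/2$, and the factor $1+\epsilon$ in Theorem~\ref{thm:main} cannot be replaced by a constant below $1$. Both facts are shown in Appendix~\ref{app:sharp}. (ii) \emph{Side information.} The thresholds $\delta d_v$ can be replaced by multiples of the observed degrees in $G_1$. Exact recovery under the hypotheses of Theorem~\ref{thm:main} therefore needs no community information; see Appendix~\ref{app:blind}.

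\section{Conclusion}\label{sec:conclusion}

The recovery theorems of \cite{Fu} follow from two Chernoff bounds at a single node, H\"older's inequality and the optimality of the MAP estimate. The weights play no role in the probability estimates, so the ratio $\gamma$ drops out and the best constant comes at no extra cost. The argument concerns exact minimizers. It does not address the approximate minimizers or the algorithms also studied in \cite{Fu}.

\appendix

\section{Necessity of the Constant $1/2$}\label{app:sharp}

The obstruction is the one used by Cullina and Kiyavash \cite{CK16}: nodes that are isolated in the intersection of the two networks.

\begin{proposition}
For every $0<C<1/2$ there are parameters satisfying the other hypotheses of Corollary~\ref{cor:source}, including \eqref{eq:source}, for which $\pi_0$ is a.a.s.\ not the unique minimizer. If $\pi_0$ is uniformly random, every estimator succeeds with probability $o(1)$.
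\end{proposition}

\begin{proof}
Take one community, $\alpha=\beta=(\log n)/n$, $\gamma=1$, and $s_1=s_2=s$, where $s$ is a constant with $2C<s^3<1$. The left side of \eqref{eq:source} is $(s^3/2+o(1))(\log^2n)/n$, so \eqref{eq:source} holds.

The pairs with $Z_e=(1,1)$ form an Erd\H{o}s--R\'enyi graph with edge probability $q=s^2(\log n)/n$. Its number $I$ of isolated nodes satisfies
\[
\E I=n(1-q)^{n-1}\to\infty,\qquad \E[I(I-1)]\le(\E I)^2/(1-q).
\]
By Chebyshev's inequality, $I\to\infty$ in probability. If $\sigma$ permutes only these nodes, then $\pi_0\circ\sigma$ preserves every edge that $\pi_0$ preserves. All weights are equal and positive, so neither cost increases. Thus at least $I!$ mappings cost no more than $\pi_0$, which proves the first claim.

Under the uniform prior, \eqref{eq:lik} shows that $\pi_0$ has posterior probability at most $1/I!$. For any estimator and any fixed $m$, the probability of outputting $\pi_0$ while the output has posterior probability at most $1/m!$ is at most $1/m!$. So the success probability is at most $\Pr\{I<m\}+1/m!$. Let $n\to\infty$ and then $m\to\infty$.
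\end{proof}

In this example $d_v=(s^2+o(1))\log n$ with $s$ as close to $1$ as we like. This gives the second claim of Remark (i).

\section{A Test without Community Information}\label{app:blind}

Assume the hypotheses of Theorem~\ref{thm:main}, and let $\delta$ and $h$ be as in its proof. Let $D_v$ be the degree of $v$ in $G_1$, so that $\E D_v=d_v/s_2\ge d_v$. By \eqref{eq:chernoff} with $z=\delta$ and $z=3$,
\[
\Pr\{s_2D_v<\delta d_v\}\le e^{-hd_v},\qquad
\Pr\{s_2D_v>3d_v\}\le e^{-(3\log3-2)d_v}.
\]
Both bounds are $o(1/n)$. Hence a.a.s.\ the thresholds $t_v=\delta s_2D_v/3$ satisfy $\delta^2d_v/3\le t_v\le\delta d_v$ for every $v$. By Step 1, $\pi_0$ a.a.s.\ meets all of them. Steps 2 and 3 hold with any fixed positive constant in place of $\delta$, in particular with $\delta^2/3$. So a.a.s.\ $\pi_0$ is the only permutation with $N_v(\pi)\ge t_v$ for all $v$.

This test uses only the two networks, $s_2$ and $\epsilon$. With it, the sparsity restriction for exact recovery in \cite{RS23} is relaxed to $\beta\to0$.

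\end{document}
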